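\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fw}{\mathcal{F}_w}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\crit}{Crit}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\fix}{fix}

\title{A Note on Fixed Points of Long Words in Random Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Substitute independent uniformly random permutations of $N$ points into a
non-trivial word of length $t$. The expected number of fixed points has an
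expansion in powers of $1/N$, and the effective version used in the trace
method requires $N>t^2$. We show that for fixed $\eps>0$, and to every fixed
order, the expansion holds as soon as $N\ge t^{1+\eps}$, with $j$-th term
$O(t^{j+\eps}/N^j)$. For words that are not proper powers, we deduce that the
$r$-th moment of the number of fixed points tends to that of a
$\mathrm{Poisson}(1)$ variable, uniformly for $t\le N^{r/(2r-1)-\eps}$. The
exponent $r/(2r-1)$ is optimal for every fixed $r\ge1$.
\end{abstract}

\section{Introduction}

Let $\F_k$ be the free group with basis $X=\{x_1,\ldots,x_k\}$, and let
$\sigma_1,\ldots,\sigma_k\in S_N$ be independent and uniformly random. For
$w\in\F_k$, write $\fw(N)$ for the number of fixed points of
$w(\sigma_1,\ldots,\sigma_k)$. Call $w$ a \emph{non-power} if $w\ne1$ and $w$ is
not a proper power. For every fixed $w\neq1$ all moments of $\fw(N)$ converge as
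$N\to\infty$, and for a non-power the limit law is $\mathrm{Poisson}(1)$
\cite{Nic94,LP10}.

The finer behaviour of the mean is algebraic. The \emph{primitivity rank}
$\pi(w)$ is the least rank of a subgroup of $\F_k$ of which $w$ is a
non-primitive element (or $\infty$ if there is none), and $\crit(w)$ is the set
of subgroups attaining this minimum. Puder and Parzanchevski
\cite[Theorem 1.8]{PP15} proved that for fixed $w$ with $\pi(w)=m<\infty$,
\begin{equation}\label{eq:PP}
\E[\fw(N)]=1+\frac{|\crit(w)|}{N^{m-1}}+O_w\left(\frac1{N^m}\right).
\end{equation}
In the trace method the length $t$ of $w$ grows with $N$. There one uses the
bound
\begin{equation}\label{eq:old}
\E[\fw(N)]\le1+\frac1{N^{m-1}}\left(|\crit(w)|+\frac{t^{2m+2}}{N-t^2}\right)
\qquad(N>t^2)
\end{equation}
of \cite[Proposition 5.1]{Pud15}, which is Theorem 3.1 in the note of Friedman
and Puder \cite{FP20}.

The hypothesis $N>t^2$ is the birthday bound. For much longer words, the walk
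that spells $w$ in the random Schreier graph typically meets itself many times.
We ask whether \eqref{eq:PP} really breaks down at this point. It does not.

\begin{thm}\label{thm:main}
Fix $\eps>0$ and an integer $m\ge1$. If $w\in\F_k$ has length $t$ and
$\pi(w)=m$, then $|\crit(w)|=O(t^{m-1+\eps})$, and for all $N\ge t^{1+\eps}$,
\[
\E[\fw(N)]=1+\frac{|\crit(w)|}{N^{m-1}}+O\left(\frac{t^{m+\eps}}{N^m}\right).
\]
The implied constants depend only on $m$ and $\eps$.
\end{thm}

The range of $N$ and the bound on $|\crit(w)|$ are both optimal up to the
$\eps$. There are non-powers of length $o(N)$ for which $\E[\fw(N)]\to\infty$,
and for $2\le m\le k$ there are words of primitivity rank $m$ and length at most
$t$ with $\Omega(t^{m-1})$ critical subgroups.

The birthday bound does have a meaning here: it is the limit of a sequence of
thresholds, one for each moment. Let $\mathrm{Bell}(r)$ be the $r$-th moment of
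$\mathrm{Poisson}(1)$.

\begin{thm}\label{thm:moments}
Fix $\eps>0$ and an integer $r\ge1$. If $w\in\F_k$ is a non-power of length $t$
and $N\ge t^{1+\eps}$, then
\[
\E\left[\fw(N)^r\right]=\mathrm{Bell}(r)
+O_{r,\eps}\left(\frac{t^{1+\eps}}N+\frac{t^{2r-1+\eps}}{N^r}\right).
\]
Thus if $\gamma<\frac r{2r-1}$, the $r$-th moment tends to $\mathrm{Bell}(r)$
uniformly over non-powers of length at most $N^\gamma$. This fails if
$\gamma>\frac r{2r-1}$ and $k\ge2$.
\end{thm}

Both results follow from an expansion to all orders, Theorem \ref{thm:general}.
We combine it with known facts on the first coefficients, namely \eqref{eq:PP}
and a theorem of Cassidy \cite{Cas24}.

We know of no estimate in the literature that gives $\E[\fw(N)]=1+o(1)$ for all
non-powers of length $\sqrt N$. The $1/N$-expansions in \cite{CGTvH24,Par26}
have a different aim, which is to handle smooth functions of a fixed operator.
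The closest earlier discussion concerns the probability that $w$ fixes a given
point. An argument in \cite{GHS09} would bound it by roughly $t/N$. Eberhard
\cite{Ebe17} showed that this argument overlooks returns along edges that were
already exposed, and replaced the bound by $t^2/(N-t)$. By Theorem
\ref{thm:moments}, for non-powers of length at most $N^{1-\eps}$ this probability
is $(1+o(1))/N$.

Our proof disregards most self-intersections of the walk. We keep only those
that are tied to its endpoints, and call the resulting graphs \emph{anchored}.
A path of length $t$ can have about $t^{2m}$ quotients of rank $m$. We show that
at most $t^{m+o(1)}$ of them are anchored, and that at most $t^{m-1+o(1)}$ of
these close the path. The exposure of the walk by coincidences is due to Broder
and Shamir \cite{BS87}. The ordering of arcs in Section \ref{sec:count} is in the
spirit of Nielsen reduction and of the stackings of \cite{LW17}. Our use of
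unbordered words resembles that of Lyndon roots in \cite{BII17}, and the
recursion in Section \ref{sec:proof} is modelled on the loop equations of random
matrix theory.

Section \ref{sec:anchored} introduces anchored quotients, and Sections
\ref{sec:count} and \ref{sec:seed} count them. Theorem \ref{thm:main} is proved in
Section \ref{sec:proof}. Section \ref{sec:moments} contains the proof of Theorem
\ref{thm:moments} and the extremal examples.

\section{Anchored quotients and coincidences}\label{sec:anchored}

Our graphs are finite, and their edges are directed and labeled by $X$. Morphisms
preserve directions, labels and roots. A graph is \emph{folded} if no two edges
with the same label have a common tail or a common head. To \emph{glue} two
vertices is to identify them and then perform Stallings folds \cite{Sta83}. The
\emph{rank} of a graph is its first Betti number. Its \emph{core} is what remains
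after repeatedly deleting vertices of degree at most $1$, the root not excepted.

Let $T$ be a folded rooted tree with at most $t$ edges, where $t\ge2$. Let $S$ be
a set of at most $s$ \emph{marked} vertices of $T$, including the root and all
leaves. A \emph{quotient} is a folded graph $\Gamma$ with a surjective morphism
$T\to\Gamma$. We regard $\pi_1(\Gamma)$ as a subgroup of $\F_k$. A vertex of
$\Gamma$ is \emph{special} if it is the image of a marked vertex or has degree at
least $3$. All other vertices have degree $2$, so the special vertices cut
$\Gamma$ into paths, called \emph{arcs}. The number of arcs is bounded in terms
of $s$ and $\rk\Gamma$.

A morphism out of $\Gamma$ is \emph{clean} if no special vertex has the same
image as another vertex. Given a quotient $\Delta$, start with $\Gamma=T$. As
long as $\Gamma\to\Delta$ is not clean, glue a special vertex of $\Gamma$ to
another vertex with the same image. Denote the final graph by $\an(\Delta)$, and
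call $\Delta$ \emph{anchored} if $\an(\Delta)=\Delta$.

\begin{lem}\label{lem:an}
The quotient $\an(\Delta)$ does not depend on the choices made, and it maps onto
every quotient that maps cleanly onto $\Delta$. Moreover, $\an(\Delta)=\Gamma$ if
and only if $\Gamma$ is anchored and maps cleanly onto $\Delta$.
\end{lem}

\begin{proof}
Morphisms between quotients are locally injective, so they send special vertices
to special vertices. Hence if $\Gamma\to\Gamma'\to\Delta$ and the second map is
clean, every pair that we may glue in $\Gamma$ is already identified in
$\Gamma'$. This proves the first sentence. For the second, note that when
$\Gamma$ maps onto $\Delta$, a sequence of gluings leading to $\Gamma$ is allowed
for the target $\Delta$ if and only if it is allowed for the target $\Gamma$.
\end{proof}

The following is the main combinatorial result of this note.

\begin{thm}\label{thm:count}
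Fix $m,s\ge1$ and $\eps>0$.
\begin{enumerate}
\item There are $O_{m,s}((t\log t)^m)$ anchored quotients of rank $m$.
\item If $w\ne1$ has length at most $t$, then only $O_{m,s,\eps}(t^{m-1+\eps})$ of
them satisfy $w\in\pi_1(\Delta)$.
\end{enumerate}
\end{thm}

Before proving it, we show how to pass from quotients of large rank to quotients
of bounded rank. Number the vertices of $T$ by $0,1,\ldots$ in depth-first order,
and let $f_i$ be the edge joining $i$ to its parent. A pair $(i,j)$ with $j<i$ is
a \emph{coincidence} of a quotient $\Delta$ if $j$ is the first vertex with the
same image as $i$, and the image of $f_i$ differs from those of
$f_1,\ldots,f_{i-1}$. Let $\C(\Delta)$ be the set of coincidences, and let $T/\C$
be the result of gluing the pairs in a set $\C$. Adding the edges one at a time
shows that $|\C(\Delta)|=\rk\Delta$ and $\Delta=T/\C(\Delta)$.

\begin{lem}\label{lem:coin}
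Let $\Gamma\to\Delta$ be a morphism of quotients.
\begin{enumerate}
\item A coincidence of $\Delta$ whose two vertices are identified in $\Gamma$ is a
coincidence of $\Gamma$. In particular, $\C(T/\C)=\C$ for all
$\C\subseteq\C(\Delta)$.
\item If $(i,j)\in\C(\Gamma)$, then the image of $i$ in $\Gamma$ is special. If
$\Gamma\to\Delta$ is clean, then $\C(\Gamma)\subseteq\C(\Delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first part follows from the definition and from $\rk(T/\C)\le|\C|$. Let
$(i,j)\in\C(\Gamma)$. If $j\notin S$, then $f_j$ and $f_{j+1}$ meet at $j$. Their
ends at $j$ and the end of $f_i$ at $i$ give three distinct half-edges of
$\Gamma$. So the image of $i$ is special in any case. A clean morphism identifies
this vertex with no other vertex, and hence the image of $f_i$ with no other
edge. Thus $(i,j)\in\C(\Delta)$.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $M\ge1$ and suppose that $\rk\an(\Delta)>M$. Then there are a vertex $a$ of
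$T$ and a set $\C\subseteq\C(\Delta)$ with $M<|\C|\le2M$, such that $T/\C$ is
anchored with respect to the marks $S\cup\{a\}$.
\end{lem}

\begin{proof}
For vertices $a,b$ identified in $\Delta$, let $\nu(a,b)$ be the least size of a
set $\C\subseteq\C(\Delta)$ such that they are identified in $T/\C$.

Suppose first that $\nu(a,b)>M$ for some $a>b$, and take $a$ minimal. If $(a,j)$
is a coincidence for some $j$, then $\nu(a,b)\le1+\nu(j,b)\le2M$. Otherwise $f_a$
has the same image as an earlier edge. Let $a'$ and $p'$ be the ends of that edge
corresponding to $a$ and to its parent $p$. Then
$\nu(a,b)\le\nu(p,p')+\nu(a',b)\le2M$. Let $\C$ attain $\nu(a,b)$, and form
$\Gamma=\an(T/\C)$ with the marks $S\cup\{a\}$. Then $\Gamma$ identifies $a$ with
$b$, and $\C(\Gamma)\subseteq\C$ by Lemma \ref{lem:coin}. So $\Gamma=T/\C$, as
required.

Now suppose that $\nu\le M$ always. We keep the marks $S$. Among the sets
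$\C_0\subseteq\C(\Delta)$ of size at most $M$ with $T/\C_0$ anchored, take a
maximal one. By Lemma \ref{lem:an}, the map $T/\C_0\to\Delta$ is not clean. So
there are $a,b$ identified in $\Delta$ but not in $T/\C_0$, with $a$ special in
$T/\C_0$. Take a smallest $\C$ with $\C_0\subseteq\C\subseteq\C(\Delta)$ that
identifies them. Then $|\C|\le2M$. The construction of $\Gamma=\an(T/\C)$ may
begin by reaching $T/\C_0$ and then gluing $a$ to $b$. Lemma \ref{lem:coin} gives
$\C_0\subseteq\C(\Gamma)\subseteq\C$, so $\Gamma=T/\C$ by minimality. Finally,
$|\C|>M$ by the maximality of $\C_0$.
\end{proof}

\section{Counting anchored quotients}\label{sec:count}

In this section and the next, implied constants depend only on $m$, $s$ and
$\eps$. We build an anchored quotient by gluings that raise the rank by one, each
chosen among $O(t\log t)$ possibilities. For the second part of Theorem
\ref{thm:count} we need to allow a head start.

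A \emph{seed of rank $q$} is a connected rooted graph $B$ with $O(t)$ edges, not
necessarily folded, together with $q$ edges, called \emph{pins}, whose removal
leaves a spanning tree. It is a seed \emph{for $\Delta$} if there is a morphism
$B\to\Delta$ under which no pin has the same image as another edge of the core of
$B$.

\begin{prop}\label{prop:chain}
A given seed of rank $q$ is a seed for $O((t\log t)^{m-q})$ anchored quotients of
rank $m$. If $q>m$, it is a seed for no quotient of rank $m$.
\end{prop}

The seed with one vertex gives the first part of Theorem \ref{thm:count}.

Let $B$ be a seed for a quotient $\Delta$ of rank $m$. In this section only, we
also cut the arcs of $\Delta$ at the ends of the images of the pins. List the arcs
as $\alpha_1,\ldots,\alpha_n$, with the $q$ images of the pins last and the others
in order of increasing length. Choose an edge $e_i$ in each $\alpha_i$. For a
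graph $\Gamma$ mapping to $\Delta$, an \emph{$i$-edge} is an edge over $e_i$. Let
$\Gamma_i$ be obtained from $\Gamma$ by deleting the $j$-edges for all $j>i$. Note
that $\Delta_0$ is a forest. Call $\Gamma$ \emph{tidy} if $\Gamma_0$ is a forest
and, for each $i\ge1$, the core of $\Gamma_i$ has at most one $i$-edge.

\begin{lem}\label{lem:tidy}
If $\Gamma$ is tidy, then $H_1(\Gamma)\to H_1(\Delta)$ is injective. A fold of a
tidy graph is tidy and has the same rank.
\end{lem}

\begin{proof}
Given a non-zero cycle of $\Gamma$, take the least $i$ such that it lies in
$\Gamma_i$. It is supported in the core of $\Gamma_i$, so it uses exactly one
$i$-edge, and its image is non-zero.

Let $\Gamma'$ be obtained by folding two edges $a,b$ that leave a common vertex.
By injectivity their far ends differ, so the fold is a homotopy equivalence. If
$a$ and $b$ lie in $\Gamma_i$, then $\Gamma_i\to\Gamma'_i$ is also a homotopy
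equivalence, and the core of $\Gamma'_i$ lies in the image of the core of
$\Gamma_i$. Otherwise $a$ and $b$ are $j$-edges with $j>i$, and one of them, say
$b$, is outside the core of $\Gamma_j$. Deleting $b$ from $\Gamma_j$ separates the
two far ends, and one of the two sides is a tree. So $\Gamma'_i$ arises from
$\Gamma_i$ by attaching a tree component to another component at one vertex, and
the core does not change.
\end{proof}

The wedge $B\vee T$ at the roots is tidy, so $q\le m$ and $n=O(1)$. Fold
$B\vee T$, and then repeatedly delete leaves that are not images of marked
vertices. A \emph{stage} is a tidy graph over $\Delta$ obtained from the result
by gluings. In a stage we count the ends of the pins as special too. A stage has
$O(t)$ edges, rank at most $m$, and $O(1)$ special vertices and arcs.

We record two properties of a stage $\Gamma$. First, its leaves lie over marked
vertices, so every edge over $\alpha_i$ belongs to a complete \emph{copy} of
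$\alpha_i$ in $\Gamma$. Second, if $e_i$ is the image of a pin, then this pin lies
in the core of $\Gamma_i$. Indeed, its fundamental cycle in $B$ maps to a cycle of
$\Gamma_i$ in which it has coefficient $\pm1$.

Two ordered pairs of vertices of $\Gamma$ are \emph{$\ell$-parallel} if one is
obtained from the other by moving both vertices along paths with the same label,
of length at most $\ell$. Parallel pairs define the same gluing. Fix a constant
$C$, depending only on $m$ and $s$, with $C\ge8n$. A pair $(z,z')$ of distinct
vertices is \emph{admissible} if, for some $\ell\ge1$,
\begin{itemize}
\item it is $\ell$-parallel to at least $\ell$ pairs (itself included), and
\item $z$ and $z'$ are within distance $C\ell$ of each other, or one of them is
within distance $C\ell$ of a special vertex.
\end{itemize}
This notion does not refer to $\Delta$. Taking $\ell=1$, every pair containing a
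special vertex is admissible. Corresponding vertices on two copies of $\alpha_i$
satisfy the first condition with $\ell=|\alpha_i|$.

\begin{lem}\label{lem:adm}
The admissible pairs of a stage define $O(t\log t)$ different gluings.
\end{lem}

\begin{proof}
A ball of radius $O(\ell)$ has $O(\ell)$ vertices, as there are $O(1)$ arcs. Fix a
dyadic range for $\ell$. Then $O(t\ell)$ pairs satisfy the second condition with
$C+2$ in place of $C$. Each gluing with $\ell$ in this range is defined by at
least $\ell$ of these pairs, so there are $O(t)$ such gluings. There are
$O(\log t)$ ranges.
\end{proof}

A \emph{collision} is a pair of distinct vertices with the same image in
$\Delta$.

\begin{lem}\label{lem:step}
If a stage $\Gamma$ has an admissible collision, then it has one whose gluing is
a stage of rank $\rk\Gamma+1$.
\end{lem}

\begin{proof}
We begin with an observation.
\begin{quote}
$(*)$ Let $i\le n-q$. A simple path in $\Gamma$ of length $h\ge8n|\alpha_i|$ that
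lies over $\alpha_1\cup\dots\cup\alpha_i$ contains an admissible collision.
\end{quote}
Indeed, complete copies of arcs make up at least half of the path. So some
$\alpha_j$ is traversed at least $h/(4n|\alpha_j|)\ge2$ times in one direction.
Two of these traversals begin within distance $8n|\alpha_j|$ of each other, and
their initial vertices are as required.

For a collision $P$, let $K_i(P)$ be the largest subgraph of $\Gamma_i$ in which
every vertex outside $P$ has degree at least $2$. Call $P$ \emph{bad at $i$} if
$K_i(P)$ has two $i$-edges. Suppose that $P$ is nowhere bad, and let $\Gamma^*$ be
obtained by identifying its vertices. The core of $\Gamma^*_i$ lies in the image
of $K_i(P)$. Also $\Gamma_0^*$ is a forest, since each component of $\Gamma_0$
embeds in $\Delta_0$. So $\Gamma^*$ is tidy, and Lemma \ref{lem:tidy} finishes the
proof.

It remains to find an admissible collision that is nowhere bad. Let $P$ be an
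admissible collision, and let $i$ be the largest index at which it is bad. If
$P'\subseteq K_i(P)$, then $K_j(P')\subseteq K_j(P)$ for all $j\ge i$. By downward
induction, it is enough to find an admissible collision in $K_i(P)$ that is not
bad at $i$.

Let $K$ be the core of $\Gamma_i$. The edges of $K_i(P)$ outside $K$ are covered
by at most two oriented simple paths, which we call \emph{tails}. A tail runs from
$K$ to a vertex of $P$, or from one vertex of $P$ to the other inside a tree
component. There are distinct $i$-edges $a,b$ such that one of the following
holds:
\begin{enumerate}
\item $a$ is in $K$, and $b$ is the first $i$-edge on a tail;
\item $K$ has no $i$-edge, and $a,b$ are the first and second $i$-edges on a tail;
\item $K$ has no $i$-edge, and $a,b$ are the only $i$-edges on their respective
tails.
\end{enumerate}
Let $z$ be the vertex at which the tail enters $b$, and let $z'$ be the
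corresponding end of $a$. As $\Gamma$ is folded, $(z,z')$ is a collision. The
graph $K_i(\{z,z'\})$ has no $i$-edge other than $a$, so we are done if $(z,z')$
is admissible. This is the case if $i>n-q$, for then $a$ is a pin and $z'$ is
special.

Suppose then that $i\le n-q$ and $(z,z')$ is not admissible. The vertices $z,z'$
are at distance more than $C|\alpha_i|$ from each other and from all special
vertices. This gives a simple path of length at least $8n|\alpha_i|$. In case 1 it
lies in $K$ and starts at $z'$. In case 2 it is the part of the tail between $a$
and $b$. In case 3 it is the part of the tail before $b$, which starts at a vertex
of degree at least $3$. The edges of $\Gamma_i$ over $\alpha_j$ with $j>i$ lie on
dead ends, so in no case does the path use them. By $(*)$ it contains an
admissible collision $P'$, and again $K_i(P')$ has no $i$-edge other than $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
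Let $\Delta$ be anchored. Starting from the first stage, apply Lemma
\ref{lem:step} as long as possible. This takes at most $m-q$ steps. In the last
stage no collision contains a special vertex. So the image of $T$ in that stage
maps cleanly onto $\Delta$, and equals $\Delta$ by Lemma \ref{lem:an}. Thus
$\Delta$ is determined by the seed and the sequence of gluings, and Lemma
\ref{lem:adm} bounds the number of sequences.
\end{proof}

\section{Finding a seed}\label{sec:seed}

The second part of Theorem \ref{thm:count} follows from Proposition
\ref{prop:chain} and the next statement.

\begin{prop}\label{prop:seed}
Let $w\ne1$ have length at most $t$. There is a family of seeds, with
$O(t^{q-1+\eps})$ members of rank $q$ for $1\le q\le m$ and no others, that
contains a seed for every quotient $\Delta$ of rank $m$ with $w\in\pi_1(\Delta)$.
\end{prop}

We describe a procedure that sees $w$ but not $\Delta$. It makes $O(1)$ choices,
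each from a list determined by $w$ and the earlier choices. For every $\Delta$,
some sequence of choices will produce a seed for $\Delta$. A choice is
\emph{cheap} if its list has $O_\delta(t^\delta)$ entries for every $\delta>0$.
For example, it is cheap to choose among $O(1)$ cases, to choose a power of $2$ of
size $O(t)$, or to choose a divisor of a given non-zero integer of size $O(t)$. A
path in $\Delta$ is \emph{known} once we have determined its label and the label
of some path from the root to its initial vertex. All these paths will have length
$O(t)$.

Let $c$ be a known non-empty cyclically reduced closed path. Its image $Y$ is a
union of arcs. We say that we \emph{succeed} if, after $O(1)$ cheap choices, we
have either
\begin{itemize}
\item determined a seed for $\Delta$ of some rank $q\ge1$, up to $O(t^{q-1})$
possibilities, or
\item found a known non-empty cyclically reduced closed path whose image is a
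proper subgraph of $Y$.
\end{itemize}
We may start with the cyclic reduction of $w$, and $\Delta$ has $O(1)$ arcs. So it
suffices to prove that we always succeed.

We need some facts on words. Write $\per(V)$ for the least period of a word $V$,
or of the label of a path $V$. A word $u$ is \emph{unbordered} if no non-empty
proper prefix of $u$ is a suffix, that is, if $\per(u)=|u|$.
\begin{enumerate}
\item[(W1)] A word of length at least $p+p'$ with periods $p$ and $p'$ has period
$\gcd(p,p')$ (Fine and Wilf, see \cite{Lot97}). Hence if $\per(V)\le\lambda$, all
factors of $V$ of length $2\lambda$ have least period $\per(V)$. Also, if $UV$ and
$VW$ have periods at most $\lambda$ and $|V|\ge2\lambda$, then
$\per(UVW)\le\lambda$.
\item[(W2)] A word that is not a proper power has an unbordered cyclic shift,
namely its Lyndon conjugate \cite{Lot97}.
\item[(W3)] Every non-empty word $V$ has an unbordered factor of length at least
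$\per(V)/4$. Indeed, if $\mu$ is the greatest length of such a factor and
$|V|\ge4\mu$, then $\per(V)=\mu$ by a theorem of Duval \cite{Duv82}.
\item[(W4)] If $u$ is unbordered, distinct occurrences of $u^{\pm1}$ in a reduced
word do not overlap. For $u$ and $u^{-1}$, the overlap would be a non-empty reduced
word equal to its inverse.
\end{enumerate}

Let $u$ be reduced and unbordered. A \emph{step} is a path in $Y$ labeled $u$. It
is \emph{plain} if it is contained in an arc. Extend a given step in both
directions by further steps, as long as the path stays reduced, closing it up if a
step recurs. The result is a segment or a circle $R$, made of distinct steps and
immersed in $Y$. We call $R$ a \emph{line}. A step that shares an edge with a
plain step can be prolonged to a reduced path containing both, so the two are
equal by (W4). Thus every edge of a plain step of $R$ has exactly one preimage in
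$R$.

\begin{lem}\label{lem:line}
There is a constant $L\ge1$, depending only on $m$ and $s$, such that at most $L$
steps of any line meet a special vertex.
\end{lem}

\begin{proof}
Only $O(1)$ steps start at a special vertex. Discard these and the first step of
the line, if there is one. For each remaining step that meets a special vertex,
record the oriented edge along which it first reaches one. Suppose that two steps
have the same record, and reach the vertex after $i$ and $i'$ edges. As the steps
are distinct, we may assume $i<i'$. Then the second step arrives at the initial
vertex of the first after $d=i'-i$ edges, through vertices of degree $2$. The step
preceding the first one must end with these $d$ edges. Since $0<d<|u|$, this
contradicts the fact that $u$ is unbordered.
\end{proof}

In particular, a line with a plain step has length $O(t)$, and every vertex
between its steps is within $L$ steps of a plain one. This gives one way to
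succeed.
\begin{quote}
$(**)$ Suppose that $R$ has a plain step and that a known closed path in $R$ has
label $u^j$, where $u$ is known and $j\ne0$. Then we succeed.
\end{quote}
Indeed, $R$ is then a circle whose number of steps divides $j$. We choose this
number, and a pin in a plain step, cheaply. Attaching a path from the root gives a
seed of rank $1$.

Let $Q$ be a reduced path in $Y$. A \emph{run} of $Q$ along $R$ is a maximal
subpath that consists of steps of $R$, or of reversed steps, and includes a plain
one. Each run is a maximal power of $u^{\pm1}$ in the label of $Q$.

\begin{lem}\label{lem:runs}
Suppose that $u$ and $Q$ are known, that the label of $Q$ contains $O(1)$ maximal
powers of $u^{\pm1}$, and that $Q$ has at least $L+4$ runs along one line $R$.
Then we succeed.
\end{lem}

\begin{proof}
Choose which maximal powers are the runs, and ignore the first and the last run.
The endpoints of the others are vertices of $R$, which we call \emph{ports}. They
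cut $Q$ into pieces that are alternately runs and \emph{gaps}, the latter possibly
empty. A gap uses no edge of a plain step of $R$, since $Q$ would then traverse the
whole step.

A \emph{junction} is a component of what remains of $R$ when the interiors of the
plain steps are deleted. It has at most $L$ steps. By the maximality of runs, every
port is an end of $R$ or an end of a step that meets a special vertex. So at most
$2L+2$ junctions contain ports, and two of the $2L+4$ or more ports along $Q$ lie
in the same junction. Choose a shortest sequence of consecutive pieces that begins
and ends in the same junction. Choose also the label of the path $\kappa$ in this
junction from the end of the sequence to its beginning. These choices are cheap.

If the sequence is a single run $\rho$, apply $(**)$ to $\rho\kappa$. The exponent
is non-zero because $\rho\kappa$ crosses a plain step, and in one direction only.

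If it is a single gap $\delta$, then $\delta\kappa$ is not null-homotopic.
Otherwise $\delta=\kappa^{-1}$, and the two neighbouring runs would be parts of one
run. The cyclic reduction of $\delta\kappa$ lies in $Y$ and misses the plain steps
of $R$, so we succeed.

In the remaining case the sequence has both a run and a gap. Close it up by
$\kappa$. If its first and last pieces are of the same kind, merge them through
$\kappa$ into one piece. If not, append $\kappa$ to the one that is a run. We get a
known closed path $\delta_1\rho_1\cdots\delta_g\rho_g$ with $g\ge1$. The $\rho_i$
are paths in $R$, and the $\delta_i$ avoid the edges of the plain steps of $R$. By
minimality, the $2g$ endpoints of the $\delta_i$ lie in distinct junctions.

Attach abstract copies of $\delta_1,\ldots,\delta_g$ to $R$ at these endpoints. If
$R$ is a segment, discard its parts beyond the outermost endpoints. The resulting
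graph $B$ has rank $q=g$ if $R$ is a segment, and $q=g+1$ if it is a circle. As the
labels of the $\rho_i$ are known, $B$ is determined by the positions of
$\rho_2,\ldots,\rho_g$ on $R$ relative to $\rho_1$, together with the length of $R$
if it is a circle. These are $q-1$ integers of size $O(t)$.

Between any two endpoints that are neighbours on $R$ there is a plain step, and we
cheaply choose an edge in one. No other edge of $B$ has the same image as a chosen
edge. Deleting all chosen edges leaves a forest, so $q$ of them can serve as pins.
Attaching a path from the root gives a seed for $\Delta$.
\end{proof}

Next we find a suitable word $u$. Let $b_\lambda(Q)$ be the least number of
subpaths with period at most $\lambda$ into which $Q$ can be cut. We fix such a
decomposition for each label, and call its parts \emph{blocks}.

\begin{lem}\label{lem:marker}
Let $Q$ be a known reduced path in $Y$, and let $\lambda$ be a known integer with
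$b_\lambda(Q)=O(1)$. Suppose that $Q$ traverses an arc $\alpha$ with
$\lambda/2<\per(\alpha)\le\lambda$. Then cheap choices yield one of the following:
\begin{enumerate}
\item an unbordered word $u$ such that $Q$ traverses a plain step labeled $u$, and
the label of $Q$ contains $O(1)$ maximal powers of $u^{\pm1}$;
\item a non-empty closed subpath of $Q$ of length at most $L\lambda$.
\end{enumerate}
If $|Q|=O(\lambda)$, the first outcome can be achieved.
\end{lem}

\begin{proof}
We first find an unbordered factor $u_0$ of the label of $\alpha$ with
$|u_0|\ge\lambda/100$. If $\lambda\le100$ a letter will do, and $Q$ uses only
$O(1)$ letters. Otherwise put $\mu=\lfloor\lambda/10\rfloor$, and let $V$ be the
prefix of that label of length $\min(|\alpha|,2\lambda)$. By (W1),
$\per(V)>\lambda/2$. An occurrence of $V$ inside a block can be shifted by the
period of the block. So $V$ has an occurrence in $Q$ within distance $\lambda$ of
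an end of a block. This occurrence contains an interval $I$ of length $2\mu$ that
starts at a multiple of $\mu$, and there are $O(1)$ possibilities for $I$.

By (W1), the part of $V$ up to the end of $I$ and the part from the start of $I$
cannot both have a period at most $\mu$. Choose the appropriate direction, and
extend $I$ in it until its least period first exceeds $\mu$. We obtain a factor of
$V$, and (W3) gives $u_0$. If $|Q|=O(\lambda)$, then $u=u_0$ works by (W4).

In general, call a block \emph{long} if its length is at least $(L+2)\lambda$. By
(W2), a long block with least period $p$ contains $v^{L+1}$ for an unbordered word
$v$ of length $p$. If two of these $L+1$ steps coincide, we get the second outcome.
Otherwise one of them is plain by Lemma \ref{lem:line}. Assume that this happens
for every long block, and let $u$ be the longest among $u_0$ and these words $v$. A
long block containing $u^{\pm1}$ has least period exactly $|u|$, so the occurrences
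inside it form a single power. By (W4) there are only $O(1)$ other occurrences.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:seed}]
Choose the power $\lambda$ of $2$ for which the largest value of $\per(\alpha)$
over the arcs of $Y$ lies in $(\lambda/2,\lambda]$.

\emph{Case 1: $|c|\le L\lambda$.} Lemma \ref{lem:marker}, applied to $Q=c^{L+5}$,
gives a word $u$ and a plain step. Let $R$ be the line through this step. The path
$Q$ traverses the step at least $L+4$ times, at intervals of $|c|$. If two
consecutive such traversals lie in one run, then a cyclic shift of $c$ is a closed
path in $R$, and $(**)$ applies. Otherwise Lemma \ref{lem:runs} applies.

\emph{Case 2: the label of $c$ is a power of a word of length at most $\lambda$.}
By (W2), after a cyclic shift the label is $u^j$ with $u$ unbordered and
$|u|\le\lambda$. So $c$ winds around a line $R$, which is a circle. If $R$ has a
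plain step, $(**)$ applies. Otherwise $R$ has at most $L$ steps. We choose their
number, replace $c$ by $R$, and are in Case 1.

\emph{Case 3: neither of the above.} By (W1), a subpath of a power of $c$ with
period at most $\lambda$ is shorter than $2|c|$. Hence $b_\lambda(c^{2A})\ge A$ for
every $A$. Put $M=4(L+4)$ and $A_j=2M^j$. It suffices to prove the following by
induction on $j$.
\begin{quote}
We succeed if we know a reduced path $Q$ in $Y$ and a power $\lambda'\le\lambda$ of
$2$, such that $Q$ uses edges of at most $j$ arcs, all these arcs have a period at
most $\lambda'$, and $b_{\lambda'}(Q)\ge A_j$.
\end{quote}
For $j=0$ there is no such path. Let $j\ge1$. Lowering $\lambda'$ does not decrease
$b_{\lambda'}(Q)$, so we may assume that one of the arcs has least period greater
than $\lambda'/2$. Since $b_{\lambda'}$ is subadditive, we may truncate $Q$ so that
$Q=Q_1\cdots Q_M$ with $b_{\lambda'}(Q_i)=A_{j-1}$ for all $i$. If some $Q_i$ meets
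fewer than $j$ arcs, we use induction. So assume that every $Q_i$ meets all $j$
arcs.

As $A_{j-1}\ge2$, no $Q_i$ is contained in a subpath with period at most
$\lambda'$. Hence any three consecutive $Q_i$ contain a complete traversal of each
of the $j$ arcs, and Lemma \ref{lem:marker} applies. In its second outcome, the
cyclic reduction of the closed subpath either has a smaller image than $c$ or falls
under Case 1. In its first outcome, $|u|\le\lambda'$, because $u$ is an unbordered
factor of an arc. Any three consecutive $Q_i$ traverse the plain step, while no run
contains a whole $Q_i$. So there are at least $M/4=L+4$ runs along the line through
that step, and Lemma \ref{lem:runs} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $G_N$ be the random Schreier graph on $\{1,\ldots,N\}$, rooted at $1$, with an
$x_i$-edge from each point to its image under $\sigma_i$. Permutations are composed
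from left to right. Let $\Delta_N$ be the image of $T$ in $G_N$, and let
$\Lambda_N=\an(\Delta_N)$. For an anchored quotient $\Gamma$, put
\[
\Psi_\Gamma(N)=\Pr(\Lambda_N=\Gamma).
\]
By Lemma \ref{lem:an}, this is the probability that there is a clean morphism
$\Gamma\to G_N$.

Fix $\eps>0$, put $\theta=t\log_2t$, and assume that $N\ge\max(2t,t^{1+\eps})$.
Then $\theta/N=O(N^{-\delta})$ for some $\delta=\delta(\eps)>0$.

Expose the images of $f_1,f_2,\ldots$ in order. The endpoint of an edge that was not
exposed before is uniform among at least $N-t$ points. So
$\Pr(\C\subseteq\C(\Delta_N))\le(N-t)^{-|\C|}$ for every set of pairs $\C$. By Lemma
\ref{lem:coin},
\begin{equation}\label{eq:psi}
\Psi_\Gamma(N)\le(2/N)^{\rk\Gamma}.
\end{equation}
Similarly, Lemma \ref{lem:trunc} and the first part of Theorem \ref{thm:count} give
$\Pr(\rk\Lambda_N>M)=O(t\,(\theta/N)^{M+1})$ for every fixed $M$. Therefore, for
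every $J$ there is $M=M(J,\eps)$ with
\begin{equation}\label{eq:tail}
\Pr(\rk\Lambda_N>M)=O(N^{-J}).
\end{equation}

Say that a function $\phi(N)$ has an \emph{expansion of order $J$} if
\[
\phi(N)=\sum_{j<J}\frac{c_j}{N^j}+O\left(\frac{\theta^J}{N^J}\right)
\]
throughout our range of $N$, with coefficients $c_j=O(\theta^j)$ that do not depend
on $N$. The \emph{class} of a vertex of $T$ is the set of vertices with the same
image in $G_N$. An event is \emph{local} if it is a condition, not depending on $N$,
on the classes of the marked vertices. A local event is determined by $\Lambda_N$.

\begin{prop}\label{prop:exp}
For every $J\ge0$, the following have expansions of order $J$:
\begin{enumerate}
\item[$(\mathrm A_J)$] $N^m\Psi_\Gamma(N)$, for every anchored quotient $\Gamma$ of
rank $m$;
\item[$(\mathrm B_J)$] $\Pr(\mathcal E)$, for every local event $\mathcal E$.
\end{enumerate}
The implied constants depend only on $J$, $s$, $\eps$ and, in the first case, $m$.
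\end{prop}

\begin{proof}
We use induction on $J$, for all $m$ and $s$ at once. The case $J=0$ follows from
\eqref{eq:psi}.

\emph{$(\mathrm A_J)$ implies $(\mathrm B_{J+1})$.} View the indicator of
$\mathcal E$ as a function of $\Lambda_N$. The only quotient of rank $0$ is $T$. By
\eqref{eq:tail}, for a suitable $M$,
\[
\Pr(\mathcal E)=\mathbf 1_{\mathcal E}(T)+\sum_{m=1}^M\
\sum_{\substack{\Gamma\text{ anchored}\\ \rk\Gamma=m}}
\bigl(\mathbf 1_{\mathcal E}(\Gamma)-\mathbf 1_{\mathcal E}(T)\bigr)\Psi_\Gamma(N)
+O(N^{-J-1}).
\]
By Theorem \ref{thm:count}, the inner sum has $O(\theta^m)$ terms. So it has an
expansion of order $J+m\ge J+1$.

\emph{$(\mathrm B_J)$ implies $(\mathrm A_J)$.} Let $D$ consist of the images in
$\Gamma$ of the $m$ edges $f_i$ with $(i,j)\in\C(\Gamma)$. Deleting $D$ leaves a
spanning tree $T'$. Mark in $T'$ the special vertices of $\Gamma$ and the ends of
the edges of $D$. These are $O(1)$ vertices, including the root and all leaves. Map
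$T'$ to $G_N$, and let $\mathcal E$ be the following local event for $T'$:
\begin{itemize}
\item the class of every special vertex of $\Gamma$ is a singleton, and
\item if an $x$-edge of $D$ goes from $v$ to $v'$, then no other $x$-edge of
$\Gamma$ has its tail in the class of $v$ or its head in the class of $v'$.
\end{itemize}
By Lemma \ref{lem:coin}, every edge of $D$ has a special end, so a clean morphism
identifies it with no other edge. Hence a clean morphism $\Gamma\to G_N$ exists if
and only if $\mathcal E$ holds and the map $T'\to G_N$ extends over $D$.

Let $m_x$ be the number of $x$-edges in $D$, and let $E_x$ be the number of
$x$-edges in the image of $T'$. On $\mathcal E$, the extension prescribes $m$
compatible values of the permutations, none of which has been exposed. So
\[
N^m\Psi_\Gamma(N)=\E\left[\mathbf 1_{\mathcal E}\prod_{x\in X}\prod_{l=0}^{m_x-1}
\left(1-\frac{E_x+l}N\right)^{-1}\right]
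=\sum_{j<J}\frac{\E[\mathbf 1_{\mathcal E}h_j]}{N^j}
+O\left(\frac{t^J}{N^J}\right),
\]
where $h_j$ is the sum of all monomials of degree $j$ in the $m$ quantities
$E_x+l\le t$.

Order the edges of $T'$. Then $E_x$ counts the $x$-edges whose tail is not in the
class of the tail of an earlier $x$-edge. Thus $E_x+l$ is a sum of at most $t$
indicators of events, each of which becomes local once one more vertex is marked.
It follows that $\E[\mathbf 1_{\mathcal E}h_j]$ is a sum of $O(t^j)$ probabilities of
local events, with $O(1)$ marks each. Applying $(\mathrm B_J)$ to them proves
$(\mathrm A_J)$.
\end{proof}

\begin{thm}\label{thm:general}
Fix $r\ge1$, $J\ge0$ and $\eps>0$. Let $w_1,\ldots,w_r\in\F_k$ be non-trivial words
of length at most $t$. There are numbers $a_j=O(t^{j+r-1+\eps})$, not depending on
$N$, such that for all $N\ge t^{1+\eps}$,
\[
\E\left[\prod_{i=1}^r\mathcal F_{w_i}(N)\right]=\sum_{j=0}^{J-1}\frac{a_j}{N^j}
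+O\left(\frac{t^{J+r-1+\eps}}{N^J}\right).
\]
The implied constants depend only on $r$, $J$ and $\eps$.
\end{thm}

\begin{proof}
Add new letters $y_1,\ldots,y_r$ to $X$. None of our constants depends on $|X|$. Let
$T$ be the wedge of the $r$ paths labeled $y_iw_iy_i^{-1}$, with its root and leaves
marked. The new permutations send $1$ to $r$ independent uniform points. So the
probability that all leaves of $T$ map to $1$ equals
$N^{-r}\E[\prod_i\mathcal F_{w_i}(N)]$.

We use the results above with $r(t+2)$ and $\eps/2$ in place of $t$ and $\eps$. This
omits only a bounded range of $N$, in which the error bound is trivial. By
\eqref{eq:tail}, the probability is, up to $O(N^{-J-r})$, the sum of $\Psi_\Gamma(N)$
over the anchored quotients of rank at most $M$ that identify all leaves with the
root. By the second part of Theorem \ref{thm:count}, there are $O(t^{m-1+\eps/2})$
such quotients of rank $m\ge1$, and there is none of rank $0$. Expanding each
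$\Psi_\Gamma$ by Proposition \ref{prop:exp}, we find that the probability equals
\[
\sum_{1\le i<J+r}\frac{b_i}{N^i}+O\left(\frac{t^{J+r-1+\eps}}{N^{J+r}}\right),
\qquad b_i=O(t^{i-1+\eps}).
\]
For fixed words, $\E[\prod_i\mathcal F_{w_i}(N)]$ is bounded as $N\to\infty$, by
\cite{Nic94,LP10} and H\"older's inequality. Hence $b_i=0$ for $i<r$, and we put
$a_j=b_{j+r}$.
\end{proof}

Now let $\pi(w)=m$, and apply Theorem \ref{thm:general} with $r=1$ and $J=m$.
Keeping $w$ fixed and letting $N\to\infty$, we see from \eqref{eq:PP} that
\[
\sum_{j<m}\frac{a_j}{N^j}=1+\frac{|\crit(w)|}{N^{m-1}}.
\]
The bounds on the remainder and on $a_{m-1}$ are the two assertions of Theorem
\ref{thm:main}.\qed

\section{Higher moments and extremal words}\label{sec:moments}

For a partition $\mu$ of $i$, let $\chi_\mu$ be the irreducible character of $S_N$
indexed by $(N-i,\mu)$. We use two standard facts, valid for $N\ge2r$ and $i\le r$
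(see, e.g., \cite[Appendix B]{HP20}). First, $\fix^r-\mathrm{Bell}(r)$ is a linear
combination of the $\chi_\mu$ with $1\le|\mu|\le r$. Second, $\chi_\mu(\sigma)$ is a
polynomial of degree at most $i$ in $\fix(\sigma),\ldots,\fix(\sigma^i)$. In both
cases the coefficients do not depend on $N$. We also use Cassidy's theorem
\cite[Theorem 1.6]{Cas24}: for a fixed non-power $w$ and a fixed partition $\mu$ of
$i\ge1$,
\begin{equation}\label{eq:cassidy}
\E[\chi_\mu(w(\sigma_1,\ldots,\sigma_k))]=O_{w,\mu}(N^{-i}).
\end{equation}

Apply Theorem \ref{thm:general} with $J=i$ to each monomial in the polynomial for
$\chi_\mu$. Such a monomial involves at most $i$ words, each a power of $w$ of length
at most $it$. By \eqref{eq:cassidy}, the resulting coefficients of $N^{-j}$ with
$j<i$ vanish. Only the remainder is left, so for $N\ge t^{1+\eps}$,
\[
\E[\chi_\mu(w(\sigma_1,\ldots,\sigma_k))]
=O_{i,\eps}\left(\frac{t^{2i-1+\eps}}{N^i}\right).
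\]
These bounds form a geometric progression in $i$, so their sum over $1\le i\le r$ is
dominated by the first and last terms. This proves the estimate in Theorem
\ref{thm:moments}, which is trivial for $N<2r$.

All our sharpness claims come from the words
\[
w_{m,p}=x_1^p\cdot x_2x_1^px_2^{-1}\cdots x_mx_1^px_m^{-1}\qquad(2\le m\le k),
\]
which are non-powers of length $mp+2m-2$. Let $\chi=\fix-1$. As $\chi$ is
irreducible, $\E[\chi(g\tau h\tau^{-1})]=\chi(g)\chi(h)/(N-1)$ for a uniform
$\tau\in S_N$. Hence
\begin{equation}\label{eq:example}
\E[\mathcal F_{w_{m,p}}(N)]=1+\frac{\E[\chi(\sigma_1^p)^m]}{(N-1)^{m-1}}.
\end{equation}
For $N\ge p$, inclusion--exclusion shows that $\sigma_1$ has a $p$-cycle with
probability at least $1/(2p)$.

\emph{Critical subgroups.} Since $\chi\ge-1$, the numerator in \eqref{eq:example} is
at least $(p-1)^m/(2p)-1$, which exceeds $p^{m-1}/4$ for large $p$. For fixed $p$ it
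is bounded as $N\to\infty$. Comparing with \eqref{eq:PP} gives $\pi(w_{m,p})=m$ and
$|\crit(w_{m,p})|\ge p^{m-1}/4$. So for fixed $2\le m\le k$, the maximum of
$|\crit(w)|$ over words of length at most $t$ and primitivity rank $m$ is
$t^{m-1+o(1)}$.

\emph{The first moment.} For $N\ge2p$, the numbers of $j$-cycles of $\sigma_1$ with
$j\mid p$ are uncorrelated and have variances $1/j$. So $\fix(\sigma_1^p)$ has
variance $\sum_{j\mid p}j$, and \eqref{eq:example} gives
$\E[\mathcal F_{w_{2,p}}(N)]\ge\frac1N\sum_{j\mid p}j$. For $p=n!$ the sum is at
least $p\log n$. With $N=p\lfloor\sqrt{\log n}\rfloor$ we get non-powers of length
$o(N)$ whose expected number of fixed points tends to infinity.

\emph{Higher moments.} Suppose that $\sigma_1$ has a $p$-cycle with support $A$. Then
$w_{2,p}(\sigma_1,\sigma_2)$ fixes every point of $A$ that $\sigma_2$ maps into $A$.
Given $\sigma_1$, the expected number of such points is $p^2/N$. By Jensen's
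inequality,
\[
\E\left[\mathcal F_{w_{2,p}}(N)^r\right]\ge\frac1{2p}\left(\frac{p^2}N\right)^r
=\frac{p^{2r-1}}{2N^r}.
\]
For $r\ge2$, this tends to infinity when $p=\lfloor N^{\gamma'}\rfloor$ and
$\frac r{2r-1}<\gamma'<\min(\gamma,1)$. Together with the previous paragraph, this
proves the last assertion of Theorem \ref{thm:moments}.\qed

\begin{rem}
In the last example the moments are inflated by an event of vanishing probability.
It is therefore possible that $\fw(N)$ tends to $\mathrm{Poisson}(1)$ in
distribution, uniformly over non-powers of length at most $N^{1-\eps}$. We do not
prove this. Theorem \ref{thm:moments} and the method of moments give it for length
$N^{1/2+o(1)}$.
\end{rem}

\end{document}
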